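# Small Dictionaries with the Subspace Nullspace Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The *subspace nullspace property* (SNSP) characterizes the dictionaries for which ℓ₁-minimization represents every point of a union of subspaces by columns from its own subspace. It can hold only for pairwise disjoint subspaces. For general disjoint subspaces, the known sufficient conditions need a number of columns that is exponential in the subspace dimension $d$. This paper shows that far fewer columns suffice when their directions and lengths may be chosen.

For any $n$ disjoint subspaces of common dimension $d$ and smallest angle $\theta$, we construct a dictionary with $(nd/\sin\theta)^{O(n^5)}$ columns that satisfies the SNSP with an inverse polynomial margin. For fixed $n$ this is polynomial in $d$ and $1/\theta$, in every ambient dimension. A second construction removes the dependence on the angles. For $n\le d$ disjoint subspaces of dimension at most $d$, it uses $\exp(O(\sqrt{nd\log(2d/n)}))$ columns. If the coefficients are constrained to be nonnegative, $n(d+1)^{2n-2}$ columns suffice. Finally, if a constant margin is required, the degree in $d$ must grow with $n$, under every normalization.

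## 1. Introduction

Sparse subspace classification and clustering express a point as a combination of dictionary columns with smallest ℓ₁-norm (Wright et al., 2009; Elhamifar & Vidal, 2009). Their analysis rests on the representation being *subspace-preserving*, which means that it uses only columns from the subspace containing the point. Kaba et al. (2021) proved that this happens for every point of every subspace exactly when the dictionary satisfies the SNSP. They also observed that the SNSP requires no normalization, and that rescaling the columns can create or destroy it.

Their characterization tests a given dictionary. It does not say on which unions of subspaces a dictionary of reasonable size can pass the test. Pairwise disjointness is necessary, and it is all that is needed for the class of a nonzero point to be well defined. The known guarantees ask for much more.

Bases suffice when the subspaces are independent (Elhamifar & Vidal, 2009), or when the cosines of the angles between them are below $1/\sqrt d$ (Elhamifar & Vidal, 2013). Linearly many random points suffice when the affinities are small, but that guarantee concerns the sampled points only (Soltanolkotabi & Candès, 2012). For arbitrary disjoint subspaces at angle $\theta$, one can apply the conditions of You & Vidal (2015) and Robinson et al. (2019) to a net of each unit sphere, at a cost of $(O(1)/\theta)^{d}$ columns per subspace. We know of no published subexponential bound for this general case.

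We show that the exponential cost is not inherent in ℓ₁-minimization. The constructions depend on the freedom of normalization that the SNSP allows. They assume that the subspaces are known, so they describe what ℓ₁-minimization can achieve and are not guarantees for sampled data. Our contributions are as follows.

- For $n$ disjoint subspaces of common dimension $d$, we construct a dictionary with the SNSP whose size is polynomial in $d/\sin\theta$, with a degree that depends only on $n$ (Thm. 1). This covers random subspaces of $\mathbb R^{2d}$, the smallest possible ambient space (Cor. 1).
- For $n=o(d)$ disjoint subspaces of dimension at most $d$, we construct one of size $e^{o(d)}$, however small the angles are (Thm. 2). For nonnegative coefficients and fixed $n$, the size becomes polynomial in $d$ (Thm. 3).
- For fixed $n$ and large $d$, we exhibit subspaces at angles of at least $60^\circ$ on which every dictionary with a fixed positive margin has $d^{\Omega(\log n)}$ columns (Thm. 4).

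## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letter $C$ denotes absolute constants. The convex hull of the columns of $X$ and $-X$ is $\mathcal K(X)$.

Throughout, $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$, with $n\ge2$, are nonzero subspaces that are *disjoint*: $\mathcal S_i\cap\mathcal S_j=\{0\}$ for $i\ne j$. We put $d_i=\dim\mathcal S_i$. The smallest angle between nonzero vectors of two different subspaces is $\theta>0$.

If $G$ is a standard Gaussian $d\times d$ matrix, then

$$\Pr(\|G\|>t)\le d^2/t^2,\qquad \Pr(\|G^{-1}\|>t)\le d^{3/2}/t. \tag{1}$$

The first bound is Markov's inequality for the squared Frobenius norm. For the second, $\|G^{-1}\|>t$ forces some column to lie within $\sqrt d/t$ of the span of the others. Each such distance is the absolute value of a standard Gaussian.

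### 2.2. Dictionaries and the Subspace Nullspace Property

A *dictionary* is a matrix $X=[X_1,\dots,X_n]$ in which the columns of $X_i$ are nonzero and span $\mathcal S_i$. Their lengths are arbitrary. We write $X_{-i}$ for $X$ with $X_i$ removed, and split coefficient vectors in the same way. Basis pursuit solves

$$\min_c\|c\|_1\quad\text{s.t.}\quad Xc=y. \tag{2}$$

For $y\in\mathcal S_i$, a solution is subspace-preserving if $c_{-i}=0$. By Kaba et al. (2021, Thms. 1 and 2), the following are equivalent:

- $X$ satisfies the SNSP;
- every minimizer of (2) is subspace-preserving, for every $y\in\bigcup_i\mathcal S_i$;
- for every $i$, the set $\mathcal S_i\cap\mathcal K(X_{-i})$ lies in the relative interior of $\mathcal K(X_i)$.

Let $\lambda(X)$ be the least $\lambda\ge0$ such that

$$\mathcal S_i\cap\mathcal K(X_{-i})\subseteq\lambda\,\mathcal K(X_i)\quad\text{for all } i. \tag{3}$$

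The SNSP says that $\lambda(X)<1$. We call $1-\lambda(X)$ the *margin*. It controls approximate minimizers. If $Xc=y\in\mathcal S_i$, then $X_{-i}c_{-i}\in\mathcal S_i$, so the optimal value of (2) is at most $\|c_i\|_1+\lambda(X)\|c_{-i}\|_1$. Hence $\|c_{-i}\|_1$ is at most the optimality gap of $c$ divided by the margin.

We study the following question.

**(Q)** Given disjoint subspaces, how many columns does a dictionary need in order to satisfy the SNSP?

We bound the margin through a standard duality argument.

**Lemma 1.** *Suppose that for each $i$, every linear functional on $\mathcal S_i$ of absolute value at most $1$ on the columns of $X_i$ has a linear extension to $\mathbb R^D$ of absolute value at most $\lambda$ on the columns of $X_{-i}$. Then $\lambda(X)\le\lambda$.*

*Proof.* If $y\in\mathcal S_i\cap\mathcal K(X_{-i})$, every such functional is at most $\lambda$ at $y$. The separation theorem in $\mathcal S_i$ gives $y\in\lambda\mathcal K(X_i)$. ∎

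## 3. A Dictionary of Polynomial Size

Our main answer to (Q) is the following.

**Theorem 1.** *Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ be disjoint subspaces of common dimension $d$, and put $\rho=nd/\sin\theta$. There is a dictionary with at most $\rho^{Cn^5}$ columns that satisfies the SNSP with margin at least $\rho^{-C}$.*

We first describe the idea. We choose bases of the subspaces that all project onto the standard basis of $\mathbb R^d$. For this dictionary $\lambda\le1$, so the only obstacle is ties between classes.

For one dual vector $v$, the ties can be broken by a convex quadratic in $\binom n2$ functionals, one separating each pair of classes. A function of so few functionals is captured by sparse mixtures of basis vectors. This step is a form of the paraboloid lifting used for regular subdivisions (Edelsbrunner & Seidel, 1986; De Loera et al., 2010).

The difficulty is that the separating functionals depend on $v$, and exponentially many dual vectors must be served by the same columns. We resolve this by displacing each column slightly, which changes its dual constraint by a linear function of $v$. A maximum over displacements can only produce a convex function of $v$. We therefore add a term that restores convexity and is the same for all classes, so that it cancels when two classes are compared.

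### 3.1. Construction

**Common coordinates.** Let $V_k\in\mathbb R^{D\times d}$ be an orthonormal basis of $\mathcal S_k$, and put $\kappa=4nd^2$. If $\Gamma\in\mathbb R^{d\times D}$ is standard Gaussian, so is each $\Gamma V_k$. By (1) and a union bound, we can fix $\Gamma$ so that all $\Gamma V_k$ and their inverses have norm at most $\kappa$. Put $E_k=V_k(\Gamma V_k)^{-1}$. Then $E_k$ maps $\mathbb R^d$ onto $\mathcal S_k$, its singular values lie in $[1/\kappa,\kappa]$, and $\Gamma E_k=I$.

**Separating functionals.** Let $Q_a$ be the orthogonal projection onto $\mathcal S_a^\perp$. For $a<b$, the least singular value of $Q_aE_b$ is at least $\sin\theta/\kappa$. So $T_{ab}=(Q_aE_b)^\dagger Q_a$, where $\dagger$ is the pseudoinverse, satisfies

$$T_{ab}E_a=0,\qquad T_{ab}E_b=I,\qquad \|T_{ab}E_k\|\le\kappa^2/\sin\theta\ \text{ for all }k. \tag{4}$$

With $L=\binom n2$, define bilinear maps on $\mathbb R^d\times\mathbb R^d$ by

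$$t_k(x,v)=\big(\langle v,T_{ab}E_kx\rangle\big)_{a<b}\in\mathbb R^L,\qquad t=(t_1,\dots,t_n)\in\mathbb R^{nL}.$$

Set

$$R=\frac{n^{3/2}d^{1/2}\kappa^2}{\sin\theta},\qquad \varepsilon=\frac1{64R^4},\qquad m=\left\lceil\frac{32(L+1)}{\varepsilon}\right\rceil.$$

By (4),

$$|t(x,v)|\le R\,\|x\|_1\|v\|_\infty. \tag{5}$$

**Mixtures and labels.** Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. A *mixture* is a probability vector $p$ on $\mathcal E$, and its mean is $x(p)=\sum_e p_e\,e$. A *label* is a family $\mu=(\mu_e)_{e\in\mathcal E}$, where $\mu_e=(\mu_{e,1},\dots,\mu_{e,n})\in\mathbb R^{nL}$. Define a quadratic form on labels by

$$q_{k,p}(\mu)=\sum_e p_e|\mu_e|^2-\Big|\sum_e p_e\,\mu_{e,k}\Big|^2,$$

and write $q_{k,p}(\cdot,\cdot)$ for the associated symmetric bilinear form. The first sum is the term common to all classes. By Jensen's inequality,

$$0\le q_{k,p}(\mu)\le\max_{e:\,p_e>0}|\mu_e|^2. \tag{6}$$

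Each $v\in\mathbb R^d$ determines a label $\mu(v)=(t(e,v))_{e\in\mathcal E}$, which is linear in $v$.

**Columns.** For each triple $(k,p,\mu)$, define $z\in\mathbb R^d$ and $w\ge1$ by

$$\langle v,z\rangle=\langle v,x(p)\rangle+2\varepsilon\,q_{k,p}(\mu,\mu(v))\ \text{ for all }v,\qquad w=1+\varepsilon\,q_{k,p}(\mu).$$

Let $\mathcal P$ be the set of mixtures with at most $L+1$ nonzero entries, all of them multiples of $1/m$. Let $\mathcal M$ be a $\frac14$-net of the ball of radius $R$ in $\mathbb R^{nL}$ that contains $0$ and has at most $(9R)^{nL}$ points. Call $(p,\mu)$ *admissible* if $p\in\mathcal P$, every $\mu_e$ lies in $\mathcal M$, and $\mu_e=0$ whenever $p_e=0$.

The columns of $X_k$ are the nonzero vectors $E_kz/w$ that arise from admissible pairs.

We record three facts about this dictionary.

- Taking $p$ to be a point mass and $\mu=0$ gives the columns $E_ke$, $e\in\mathcal E$. So $X_k$ spans $\mathcal S_k$.
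- Replacing $(p_e,\mu_e)$ by $(p_{-e},\mu_{-e})$ negates $z$ and preserves $w$. So the set of columns is closed under negation.
- There are at most $n\,[\,2d(m+1)(9R)^{nL}\,]^{L+1}$ columns. Since $R\le\rho^9$, this is at most $\rho^{Cn^5}$.

### 3.2. Verification of the SNSP

Put $\Psi_k(p,v)=\langle v,x(p)\rangle+\varepsilon\,q_{k,p}(\mu(v))$. Completing the square gives

$$\langle v,z\rangle-w=\Psi_k(p,v)-1-\varepsilon\,q_{k,p}(\mu(v)-\mu). \tag{7}$$

Expanding the definition of $q_{k,p}$ gives

$$\Psi_k(p,v)=\sum_e p_e\alpha_e-\varepsilon\,|t_k(x(p),v)|^2,\qquad \alpha_e=\langle v,e\rangle+\varepsilon|t(e,v)|^2. \tag{8}$$

The numbers $\alpha_e$ do not depend on $k$.

The next lemma shows that the finitely many columns control all mixtures.

**Lemma 2.** *Suppose that the functional $E_ix\mapsto\langle v,x\rangle$ is at most $1$ on the columns of $X_i$. Then $\|v\|_\infty\le1$, and $\Psi_i(p,v)\le1+\varepsilon/8$ for every mixture $p$.*

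*Proof.* The columns $E_ie$ give $\|v\|_\infty\le1$, so $|t(e,v)|\le R$ by (5). Given $\hat p\in\mathcal P$, choose an admissible label with $|\mu_e-t(e,v)|\le\frac14$ on the support of $\hat p$. The corresponding $z$ and $w$ satisfy $\langle v,z\rangle\le w$. By (6) and (7),

$$\Psi_i(\hat p,v)\le1+\varepsilon/16.$$

Now consider a maximizer of $\Psi_i(\cdot,v)$ over all mixtures. The mixtures that share its value of $t_i(x(p),v)$ form a polytope, defined by nonnegativity and $L+1$ linear equations. By (8), $\Psi_i(\cdot,v)$ is affine on this polytope. So some maximizer is a vertex, and it has at most $L+1$ nonzero entries.

This maximizer is within ℓ₁-distance $(L+1)/m$ of some $\hat p\in\mathcal P$. On the simplex, the partial derivatives of (8) in $p$ have absolute value at most $1+3\varepsilon R^2\le2$. The maximum is therefore at most $1+\varepsilon/16+2(L+1)/m\le1+\varepsilon/8$. ∎

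*Proof of Theorem 1.* We apply Lemma 1. Fix $i$, and a functional $E_ix\mapsto\langle v,x\rangle$ of absolute value at most $1$ on the columns of $X_i$. Let $p^*$ maximize $\Psi_i(\cdot,v)$ over all mixtures, and put

$$\Psi^*=\Psi_i(p^*,v),\qquad \tau=t_i(x(p^*),v).$$

By Lemma 2 and (5), we have $\|v\|_\infty\le1$, $\Psi^*\le1+\varepsilon/8$ and $|\tau|\le R$. First-order optimality of $p^*$ in (8) gives, for every mixture $p$,

$$\sum_e p_e\alpha_e-2\varepsilon\langle\tau,t_i(x(p),v)\rangle\le\Psi^*-\varepsilon|\tau|^2. \tag{9}$$

Define a linear functional on $\mathbb R^D$ by

$$f(y)=\langle v,\Gamma y\rangle+2\varepsilon\sum_{a<b}\tau_{ab}\,\big\langle v,\,T_{ab}(y-E_i\Gamma y)\big\rangle.$$

It extends the given functional, because $y=E_i\Gamma y$ on $\mathcal S_i$.

Fix $k\ne i$, and define $v'\in\mathbb R^d$ by

$$\langle v',x\rangle=f(E_kx)=\langle v,x\rangle+2\varepsilon\langle\tau,\,t_k(x,v)-t_i(x,v)\rangle. \tag{10}$$

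By (5), $\|v'-v\|_\infty\le4\varepsilon R^2$, so $\|v'\|_\infty\le2$. Fix a mixture $p$ and write $x=x(p)$. The Cauchy–Schwarz inequality for $q_{k,p}$, with (5) and (6), gives

$$q_{k,p}(\mu(v'))-q_{k,p}(\mu(v))=q_{k,p}\big(\mu(v'-v),\mu(v'+v)\big)\le 4\varepsilon R^3\cdot3R=\tfrac3{16}.$$

Combining this with (8) and (10), and then using (9), we obtain

$$\begin{aligned}\Psi_k(p,v')&\le\sum_e p_e\alpha_e-\varepsilon|t_k(x,v)|^2+2\varepsilon\langle\tau,t_k(x,v)-t_i(x,v)\rangle+\tfrac3{16}\varepsilon\\ &\le\Psi^*-\varepsilon\,|t_k(x,v)-\tau|^2+\tfrac3{16}\varepsilon.\end{aligned} \tag{11}$$

We claim that $\Psi_k(p,v')\le1-\varepsilon/4$. There are three cases.

*Case 1: $\langle v,x\rangle\le\frac34$.* The definition of $\Psi_k$ gives $\Psi_k(p,v')\le\frac34+4\varepsilon R^2+4\varepsilon R^2\le\frac78$.

*Case 2: $\langle v,x(p^*)\rangle\le\frac34$.* Then $\Psi^*\le\frac34+\varepsilon R^2$, and (11) gives $\Psi_k(p,v')\le\frac78$.

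*Case 3: both inner products exceed $\frac34$.* We use (4) in the coordinate indexed by the pair $\{i,k\}$. If $i<k$, that coordinate equals $\langle v,x\rangle$ for $t_k(x,v)$ and $0$ for $\tau$. If $k<i$, it equals $0$ for $t_k(x,v)$ and $\langle v,x(p^*)\rangle$ for $\tau$. In both cases $|t_k(x,v)-\tau|^2\ge\frac9{16}$, so (11) gives

$$\Psi_k(p,v')\le1+\varepsilon\left(\tfrac2{16}-\tfrac9{16}+\tfrac3{16}\right)=1-\tfrac\varepsilon4.$$

This proves the claim. By (6) and (7), every column $E_kz/w$ of $X_k$ has $\langle v',z\rangle\le w-\varepsilon/4$ and $w\le1+\varepsilon R^2\le2$. Hence $f\le1-\varepsilon/8$ on the columns of $X_k$. The same bound holds for $|f|$, since the columns are closed under negation. Lemma 1 now gives a margin of at least $\varepsilon/8\ge\rho^{-C}$. ∎

**Corollary 1.** *Let $\mathcal S_1,\dots,\mathcal S_n$ be independent, uniformly random $d$-dimensional subspaces of $\mathbb R^{2d}$. With probability at least $1-1/d$, they admit a dictionary with at most $(nd)^{Cn^5}$ columns and margin at least $(nd)^{-C}$.*

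*Proof.* Write $\mathcal S_b$ as the range of a standard Gaussian $2d\times d$ matrix $G_b$. Given $\mathcal S_a$, the matrix $Q_aG_b$ is a standard Gaussian $d\times d$ matrix in an orthonormal basis of $\mathcal S_a^\perp$. The sine of the smallest angle between $\mathcal S_a$ and $\mathcal S_b$ is at least $\sigma_{\min}(Q_aG_b)/\|G_b\|$.

Put $t=n^2d^3$. By (1) and Markov's inequality, this ratio is below $t^{-2}$ with probability at most $d^{3/2}/t+2d^2/t^2$. The sum over all pairs is at most $1/d$. Now apply Thm. 1. ∎

**Relation with incoherence conditions.** For unit-norm columns, the principal recovery condition of You & Vidal (2015) asks that the inradius $r$ of $\mathcal K(X_i)$ exceed the largest cosine between $\mathcal S_i$ and a column of $X_{-i}$. Inradius $r$ requires at least $\frac12e^{dr^2/2}$ columns. Indeed, the sets $\{u:|\langle u,x\rangle|\ge r\}$, over the columns $x$, must cover the unit sphere of $\mathcal S_i$, and each has measure at most $2e^{-dr^2/2}$. So that condition needs exponential size as soon as two subspaces have all principal angles bounded away from $90^\circ$. Thm. 1 allows every principal angle to be as small as an inverse polynomial in $d$.

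## 4. Dictionaries Whose Size Does Not Depend on the Angles

The bound of Thm. 1 deteriorates as the subspaces approach one another. In this section we assume only disjointness, and the dimensions may differ.

**Theorem 2.** *Let $n\le d$. Any $n$ disjoint subspaces of dimension at most $d$ admit a dictionary that satisfies the SNSP and has at most*

$$\exp\Big(C\sqrt{nd\log(2d/n)}\Big)$$

*columns.*

We also treat the nonnegative version of (2),

$$\min_c\|c\|_1\quad\text{s.t.}\quad Xc=y,\ \ c\ge0. \tag{12}$$

**Theorem 3.** *Any $n$ disjoint subspaces of dimension at most $d$ admit a dictionary with at most $(d+1)^{2n-2}$ columns per subspace such that, for every $y\in\bigcup_i\mathcal S_i$, problem (12) is feasible and all its minimizers are subspace-preserving.*

Neither theorem asserts a bound on the margin. Both use the following source of dictionaries.

**Lemma 3.** *For each $i$, let $g_i\ge0$ be a maximum of finitely many linear functionals on $\mathbb R^D$. Suppose that $g_i$ vanishes on $\mathcal S_i$ and is positive on $\mathcal S_k\setminus\{0\}$ for $k\ne i$. Put $F=\sum_ig_i$, and let the columns of $X_k$ be the vertices of the polytope*

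$$B_k=\{y\in\mathcal S_k:F(y)\le1\}.$$

*Then for every $y\in\bigcup_i\mathcal S_i$, problem (12) is feasible and all its minimizers are subspace-preserving. If every $g_i$ is even, then $X$ satisfies the SNSP.*

*Proof.* Let $y\in\mathcal S_i$. The vertices of $B_i$ give a nonnegative representation of $y$ with cost $F(y)$. Every column $x_a$ has $F(x_a)=1$. So, by sublinearity and $g_i(y)=0$, every feasible $c\ge0$ satisfies

$$\|c\|_1=\sum_j\sum_a c_a\,g_j(x_a)\ge F(y)+\sum_a c_a\,g_i(x_a).$$

For a minimizer the last sum vanishes, which means that $c_{-i}=0$. If the $g_j$ are even, the same inequality holds for signed $c$, with $|c_a|$ in place of $c_a$. ∎

The task is to choose the $g_i$ so that $B_k$ has few vertices. We do this by weighting their coordinates at widely separated scales.

For each $i$, draw independent standard Gaussian vectors $h_{i,1},h_{i,2},\dots$ in $\mathcal S_i^\perp$, and regard them as functionals. For $k\ne i$, restriction maps $\mathcal S_i^\perp$ onto the dual of $\mathcal S_k$, because $\mathcal S_i\cap\mathcal S_k=\{0\}$. So we may fix a realization in general position:

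**(GP)** For each $k$, any $d_k$ of the functionals $h_{i,a}$ with $i\ne k$ are linearly independent on $\mathcal S_k$.

### 4.1. Signed Coefficients

*Proof of Theorem 2.* Fix a block size $b\ge1$. For $1\le l\le\lceil d/b\rceil$, let $H_{i,l}:\mathbb R^D\to\mathbb R^b$ have coordinates $h_{i,(l-1)b+1},\dots,h_{i,lb}$. For $W>1$, put

$$g_i(y)=\max_l\,W^{-l}\,\|H_{i,l}\,y\|_1.$$

These functions are even, and by (GP) they satisfy the hypotheses of Lemma 3. It remains to count the vertices of $B_k$ for large $W$.

Let $y$ be a vertex of $B_k$. For $i\ne k$, let $A_i$ be the set of blocks that attain the maximum in $g_i(y)$. For $l\in A_i$, let $s_{i,l}\in\{0,\pm1\}^b$ be the sign vector of $H_{i,l}y$, which is nonzero. We call these data the *type* of $y$.

The type defines homogeneous linear equations in an unknown $y'\in\mathcal S_k$:

- one equation for each zero entry of each $s_{i,l}$, saying that this coordinate of $H_{i,l}y'$ vanishes;
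- $|A_i|-1$ equations for each $i\neq k$, saying that $W^{-l}\langle s_{i,l},H_{i,l}y'\rangle$ is the same for all $l\in A_i$.

On their solution space, $F$ is linear near $y$. Since $y$ is a vertex, the solution space must be the line through $y$. So there are at least $d_k-1$ equations, and for given $W$ the type determines $y$.

There are finitely many types. Take $W$ so large that each type occurring for $W$ also occurs along a sequence $W\to\infty$. Fix such a type, and let $\bar y$ be a limit point of the corresponding unit vectors $y/|y|$. Let $l_i=\max A_i$, and let $\zeta_i$ be the number of zeros of $s_{i,l_i}$.

For $l<l_i$ we have $\|H_{i,l}y\|_1\le W^{l-l_i}\|H_{i,l_i}y\|_1$, so $H_{i,l}\bar y=0$. Thus at least $(l_i-1)b+\zeta_i$ of the functionals $h_{i,a}$ vanish at $\bar y\ne0$. By (GP),

$$\sum_{i\ne k}\big((l_i-1)b+\zeta_i\big)\le d_k-1. \tag{13}$$

On the other hand, the number of equations contributed by $i$ is

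$$\zeta_i+\sum_{l\in A_i,\ l<l_i}\big(1+\#\{\text{zeros of }s_{i,l}\}\big)\le\zeta_i+(l_i-1)b. \tag{14}$$

There are at least $d_k-1$ equations in total, so (13) forces equality in (14) for every $i\neq k$. Hence $A_i=[l_i]$, and each $s_{i,l}$ with $l<l_i$ has exactly one nonzero entry.

By (13), $\sum_i(l_i-1)\le d/b$, which leaves at most $2^{n+d/b}$ choices for $(l_i)$. Given these, there are at most $(2b)^{d/b}$ choices for the sign vectors with $l<l_i$, and at most $3^{bn}$ for those with $l=l_i$. So $B_k$ has at most $(4b)^{d/b}6^{bn}$ vertices. Taking $b=\big\lceil\sqrt{(d/n)\log(2d/n)}\,\big\rceil$ proves the theorem. ∎

A similar balance between the number and the size of blocks appears in the subexponential triangulations of real projective space of Adiprasito et al. (2022).

### 4.2. Nonnegative Coefficients

For (12) the functions $g_i$ need not be even, so we can build them from a simplex.

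*Proof of Theorem 3.* Let $\pi_r$ be the projection of $\mathbb R^d$ onto its first $r$ coordinates. We choose $u_0,\dots,u_d\in\mathbb R^d$, with $0$ in the interior of their convex hull, such that for every $r\in[d]$:

(a) any $r+1$ of the points $\pi_ru_j$ are affinely independent;

(b) for $j>r$, the point $\pi_ru_j$ is interior to $\operatorname{conv}(\pi_ru_0,\dots,\pi_ru_r)$.

To do so, define the coordinates in order. Let coordinate $r$ be $0$ on $u_0,\dots,u_{r-1}$, be $1$ on $u_r$, and be a sufficiently small positive number on the later points. This gives (b). A small generic perturbation then gives (a), and a translation places the origin.

For $W>1$, put

$$z^{(i)}(y)=\big(W^{-a}h_{i,a}(y)\big)_{a\in[d]},\qquad g_i(y)=\max_j\,\langle u_j,z^{(i)}(y)\rangle.$$

By (GP), Lemma 3 applies.

The type of a vertex $y$ of $B_k$ is now the family of sets $A_i$, $i\ne k$, of indices that attain the maximum in $g_i(y)$. Put $a_i=|A_i|-1$. Since $z^{(i)}(y)\ne0$, we have $a_i\le d-1$. As before, the $\sum_ia_i$ equations expressing the ties define the line through $y$. So $\sum_ia_i\ge d_k-1$. The type determines $y$, because $-y$ has different maximizers.

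Again take $W$ so large that every occurring type also occurs along a sequence $W\to\infty$. Along such a sequence, rescale $y$ to unit length and assume that $y\to\bar y$.

By (a), the ties in $A_i$ express the first $a_i$ coordinates of $z^{(i)}(y)$ as linear combinations of the others, with coefficients independent of $W$. Therefore $z^{(i)}(y)=O(W^{-a_i-1})$, and so $h_{i,a}(\bar y)=0$ for $a\le a_i$. By (GP), $\sum_ia_i=d_k-1$ and $h_{i,a_i+1}(\bar y)\ne0$.

It follows that a subsequence of $W^{a_i+1}z^{(i)}(y)$ converges to a nonzero vector supported on the first $a_i+1$ coordinates. Every $u_j$ with $j\in A_i$ maximizes the inner product with this vector. By (b), $A_i\subseteq\{0,\dots,a_i+1\}$.

There are $d$ choices for $a_i$, and then at most $a_i+2\le d+1$ choices for $A_i$. So $B_k$ has at most $(d+1)^{2(n-1)}$ vertices. ∎

## 5. A Lower Bound at Constant Margin

The margin in Thm. 1 is an inverse polynomial. If a constant margin is required, the degree in $d$ cannot be independent of $n$, even for well-separated subspaces.

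**Theorem 4.** *Fix $n\ge19$ and $\delta\in(0,\frac12)$. For all large $d$, there are $n$ subspaces of dimension $d$ with $\theta\ge60^\circ$ on which every dictionary with margin at least $\delta$ has at least $d^{\gamma-1-o(1)}$ columns, where*

$$\gamma=\frac{\log\lfloor(n-1)/9\rfloor}{10\log(1/\delta)}.$$

Dictionaries with this margin do exist. For unit-norm columns, $\mathcal S_i\cap\mathcal K(X_{-i})$ lies in the ball of radius $\cos\theta\le\frac12$. So sufficiently fine nets of the unit spheres have margin at least $\delta$.

The proof reduces to counting the vertices of an almost invariant polytope. Such polytopes are studied as Lyapunov functions, and Ahmadi & Jungers (2016) show that their complexity is unbounded in fixed dimension. We need a bound in growing dimension. It comes from a net argument of the kind used for restricted isometries (Baraniuk et al., 2008).

**Lemma 4.** *Fix an integer $s\ge2$ and a real $\Lambda>1$. For all large $d$, there are orthogonal $d\times d$ matrices $U_1,\dots,U_s$ with the following property. If the columns of $Y$ span $\mathbb R^d$ and $U_j\mathcal K(Y)\subseteq\Lambda\mathcal K(Y)$ for all $j$, then $Y$ has at least $d^{\log s/(2\log\Lambda)-1-o(1)}$ columns.*

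*Proof.* Put

$$k=\left\lfloor\frac{\log d-(\log d)^{2/3}}{2\log\Lambda}\right\rfloor,\qquad r=\lfloor d/k\rfloor,\qquad M=\left\lfloor\frac r{\log(2s^k)}\right\rfloor.$$

Split $\mathbb R^d$ into $k$ orthogonal blocks of dimension $r$, indexed cyclically, and a remainder. Let $U_j$ fix the remainder and send block $l$ to block $l+1$ by a Haar orthogonal matrix $O_{l,j}$. These matrices are independent. For a word $\omega\in[s]^k$, the product $U_\omega=U_{\omega_k}\cdots U_{\omega_1}$ preserves each block.

*Moment bound.* Let $p=2\lceil r/(2\sqrt k)\rceil$, and write $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. Suppose that the random vectors $y_1,\dots,y_s$ are independent of $O_{l,1},\dots,O_{l,s}$. Given the $y_j$, the vectors $O_{l,j}y_j$ have independent uniform directions. Write these directions as $\xi_j/|\xi_j|$, with $\xi_j$ standard Gaussian in $\mathbb R^r$. Jensen's inequality in the radii $|\xi_j|$, followed by Minkowski's inequality, gives

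$$\Big\|\sum_jO_{l,j}y_j\Big\|_{L^p}\le\beta\Big(\sum_j\|y_j\|_{L^p}^2\Big)^{1/2},\qquad\beta=\frac{\|\xi_1\|_{L^p}}{\mathbb E|\xi_1|}\le\sqrt{\frac{r+p}{r-1}}.$$

A word applied to a vector in one block uses each index $l$ exactly once, so this inequality can be iterated $k$ times. For a fixed unit vector $x$ in a block, fixed coefficients $c$ and large $d$, we get

$$\Big\|\sum_\omega c_\omega U_\omega x\Big\|_{L^p}\le\beta^k|c|\le e^{\sqrt k}|c|.$$

By Markov's inequality, the length of this sum exceeds $e^{5\sqrt k}|c|$ with probability at most $e^{-4r}$.

*Union bound.* There are $k$ blocks, at most $5^r$ points in a $\frac12$-net of each unit sphere, and at most $(2s^k)^M\le e^r$ signed sets of $M$ words. So we can fix the $U_j$ such that every signed sum of $U_\omega$ over $M$ distinct words has norm at most $e^{6\sqrt k}\sqrt M$ on every block.

*Counting.* Choose a column $y$ of $Y$ and a block $l$ that maximize the length of the block component $y^{(l)}$. Scale $Y$ so that this length is $1$. For each word, $U_\omega y\in\Lambda^k\mathcal K(Y)$. Taking the inner product with $U_\omega y^{(l)}$ shows that some column $y'$ has

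$$|\langle y',U_\omega y^{(l)}\rangle|\ge\Lambda^{-k}.$$

Suppose that one column $y'$ serves $M$ words. Its component in block $l$ has length at most $1$, so summing with suitable signs gives $M\Lambda^{-k}\le e^{6\sqrt k}\sqrt M$. Hence

$$M\le\Lambda^{2k}e^{12\sqrt k}\le d\exp\big(-(\log d)^{2/3}+O(\sqrt{\log d})\big).$$

This contradicts $M=\Omega(d/\log^2d)$. So $Y$ has at least $s^k/M\ge s^k/d$ columns. ∎

*Proof of Theorem 4.* Take $U_1,\dots,U_s$ from Lemma 4, with $s=\lfloor(n-1)/9\rfloor$ and $\Lambda=\delta^{-5}$.

*The subspaces.* We use isometric embeddings of $\mathbb R^d$ with mutually orthogonal ranges. Two of them, $J_0$ and $J_1$, are shared by all $j\in[s]$. Each $j$ has three more, $J_2,J_3,J_4$, where we suppress the index $j$. Put $J_5=J_0U_j$ and $J_6=J_1U_j$, and define

$$P_l=\frac{J_l+J_{l+1}}{\sqrt2}\ \ (0\le l\le5),\qquad P_l'=P_{l+1}-P_l=\frac{J_{l+2}-J_l}{\sqrt2}\ \ (0\le l\le4).$$

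Note that $P_5=P_0U_j$. The subspaces are the ranges of these maps. There are $1+9s$ of them, and we add orthogonal subspaces until there are $n$.

Each of these ranges is supported on two of the orthogonal copies of $\mathbb R^d$, and different ranges use different pairs. A unit vector in one of them has length $1/\sqrt2$ in each of its two copies. So $\cos\theta\le\frac12$.

*Almost invariance.* Let $X$ have margin at least $\delta$. For $y$ in one of the subspaces, let $\nu(y)$ be the least ℓ₁-cost of representing $y$ by columns of that subspace. Fix $x\in\mathbb R^d$, and put $a=\nu(P_lx)$, $b=\nu(P_{l+1}x)$ and $b'=\nu(P_l'x)$. Applying (3) to the relation $P_{l+1}x=P_lx+P_l'x$ gives

$$b\le(1-\delta)(a+b'),\qquad b'\le(1-\delta)(a+b).$$

Therefore $b\le a/\delta$. Five such steps give $\nu(P_0U_jx)\le\delta^{-5}\nu(P_0x)$.

Write the columns that lie in the range of $P_0$ as $P_0Y$. We have shown that $U_j\mathcal K(Y)\subseteq\Lambda\mathcal K(Y)$ for every $j$, and Lemma 4 completes the proof. ∎

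## 6. Conclusion

For a fixed number of disjoint subspaces of equal dimension, ℓ₁-minimization can be made subspace-preserving at every point with a dictionary of size polynomial in $d$ and $1/\theta$. No independence, incoherence or excess ambient dimension is needed. With no assumption on the angles, subexponential size suffices, and polynomial size suffices for nonnegative coefficients.

Two questions remain open. We do not know whether the bound of Thm. 2 can be made polynomial in $d$ for fixed $n$. We also do not know the optimal dependence on $n$ in Thm. 1, since the lower bound of Thm. 4 assumes a constant margin.
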